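# Model Predictive Control with Preview: Horizon-Independent Gains under Smoothness at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the disturbance gain of Fang and Chen's model predictive control (MPC) scheme with preview depends on the horizon $N$. The plant is continuous and nonlinear, the constraint sets are compact neighbourhoods of the origin, and the costs are positive definite quadratic forms. Robust terminal conditions are imposed, and the online problems are solved globally. Suppose that the preview is exact and that, at the origin, the plant is either strictly differentiable or differentiable with a controllable linearisation. Then the closed loop is input-to-state stable on its whole feasible set, with a linear gain and an exponential rate independent of $N$. The decay starts after a delay proportional to the minimum time needed to reach the terminal set. In the controllable case, with a quadratic margin in the terminal cost, all $\ell_p$ gains with $2\le p\le\infty$ are bounded independently of $N$, for disturbances of any admissible size. In the strictly differentiable case, small inexact previews are tolerated near the origin, with a margin independent of $N$. Some smoothness is necessary: for Lipschitz plants, the worst-case gain has exact order $\sqrt N$.

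## I. Introduction

Model predictive control (MPC) can use a disturbance forecast by inserting it into the prediction model, and a longer forecast is normally expected to help. However, the optimiser minimises a sum of $N$ stage costs. It may accept one large deviation of the state in return for $N$ small savings. It is therefore not clear that a small disturbance still produces a small response when $N$ is large. Earlier work bearing on this question forms two groups.

The first group uses terminal conditions and takes the optimal cost as a Lyapunov function [1]. Baldivieso Monasterios and Trodden [2] treat constrained linear systems with preview in this way. Fang and Chen [3] establish recursive feasibility and input-to-state stability (ISS) for constrained nonlinear systems, and a feedforward terminal law is added in [4]. The analysis in [3] concerns a fixed horizon. Its comparison functions act on the stacked vector of $N$ previewed disturbances, whose norm can be $\sqrt N$ times their amplitude. It also takes the optimal cost to be continuous in the preview, and it leaves inexact preview open.

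The second group studies the sensitivity of optimal solutions. Explicit formulae are available in the linear-quadratic case [5]. Lin et al. [6] obtain an ISS gain independent of the horizon for unconstrained, controllable, linear time-varying systems with strongly convex costs, provided that the horizon is long enough. The regret analysis in [7] admits nonlinear dynamics, constraints and small prediction errors. It needs a long horizon and regularity conditions along the offline optimal trajectory. Horizon-uniform sensitivity estimates for first-order optimality systems are given in [8], [9]. A local estimate for such a system does not by itself exclude a distant global minimiser, which is the difficulty here.

This paper analyses the algorithm of [3] without changing it. The main contributions are as follows.

(1) Under a differentiability condition at the origin, ISS holds on the whole feasible set with one linear gain for all $N\ge1$ and all global minimisers (Theorem 1). No convexity, constraint qualification, second-order condition or continuity of the optimal cost is assumed. To our knowledge, no such result was available for constrained nonlinear MPC with preview.

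(2) With a controllable linearisation and a quadratic terminal margin, the energy of the large states is bounded by that of the large disturbances, plus an initial term, at every threshold (Theorem 2). This bounds all $\ell_p$ gains, $2\le p\le\infty$, uniformly in $N$ and without any smallness assumption.

(3) Under strict differentiability, feasibility and ISS persist near the origin for small inexact previews, with a margin independent of $N$ (Theorem 3). The small-signal gains are identified exactly (Corollary 1).

(4) The assumptions of [3] alone do not give a horizon-independent gain. For Lipschitz plants the gain is $O(\sqrt N)$, and this order is attained (Theorems 1 and 4).

The proof of Theorem 1 uses the optimal cost minus the optimal cost from the origin. Such relative value functions are classical in average-cost dynamic programming [10]. Replacing part of an optimal trajectory by a cheaper one is a standard device of turnpike theory [11], [12]. Theorem 2 adapts the Hardy–Littlewood covering and Calderón–Zygmund stopping arguments [13]. Theorem 3 uses exponentially weighted norms, as in [8].

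Section II formulates the problem. Section III analyses exact preview. Section IV treats inexact preview and the calculation of the gain. Section V gives the example that proves sharpness, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean or induced norm, $|x|_P^2=x^TPx$, and $(t)_+=\max\{t,0\}$. For a sequence of vectors, $\|\cdot\|_p$ is the $\ell_p$ norm of their lengths. The letter $C$ denotes positive constants that may change from line to line. Constants depend only on the plant, the constraint sets and the design data, and on any subscripted parameter. They never depend on the horizon, the initial state, the disturbance or the choice of minimiser.

## II. Problem Formulation

### A. Controlled plant

The plant is
$$x(k+1)=f(x(k),u(k),w(k)),\tag{1}$$
with constraints $x(k)\in\mathbb X\subset\mathbb R^n$ and $u(k)\in\mathbb U\subset\mathbb R^m$, and disturbance $w(k)\in\mathbb W\subset\mathbb R^q$.

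*Assumption 1.* The sets $\mathbb X,\mathbb U,\mathbb W$ are compact and contain the origin in their interiors.

*Assumption 2.* The map $f$ is continuous on $\mathbb X\times\mathbb U\times\mathbb W$, and $f(0,0,0)=0$.

*Assumption 3.* At time $k$, the controller knows $x(k)$ and $\mathbf w(k)=(w(k),\dots,w(k+N-1))$.

Let $D$ be the largest norm of a point of $\mathbb X\times\mathbb U$.

### B. Definitions and Lemmas

When $f$ is differentiable at the origin, write
$$f(x,u,w)=Ax+Bu+B_ww+g(x,u,w),\qquad g(\zeta)=o(|\zeta|).$$

*Definition 1 (Regularity conditions).*

- **(S)** The map $f$ is strictly differentiable at the origin: the Lipschitz constant of $g$ on the ball of radius $r$ tends to zero with $r$.
- **(C)** The map $f$ is differentiable at the origin, and $(A,B)$ is controllable.
- **(L)** The map $f$ is differentiable at the origin, or it is Lipschitz in $w$ uniformly in $(x,u)$.

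Each of (S) and (C) implies (L). Every plant that is continuously differentiable near the origin satisfies (S).

The following variant of the ISS-Lyapunov argument [14] keeps track of the constants.

*Lemma 1.* Fix $\mu,r,C_1>0$. Let $d,T\ge0$, and suppose that finite sequences $\xi_k\in[0,D]$ and $H_k$ satisfy
$$\begin{aligned}
&H_k\ge\tfrac\mu2\xi_k^2, && H_k\le C_1(\xi_k^2+d^2)\ \text{ if }\xi_k\le r,\\
&H_0\le C_1(T+1), && H_{k+1}\le H_k-\tfrac\mu2\xi_k^2+C_1d^2.
\end{aligned}\tag{2}$$
Then $\xi_k\le C\rho^{(k-CT)_+}\xi_0+Cd$, where $C$ and $\rho\in(0,1)$ depend only on $\mu,r,C_1,D$.

*Proof:* We may take $C_1\ge\mu$. Put $\rho^2=1-\mu/(4C_1)$ and $\bar H=2C_1r^2$. If $d^2>(1-\rho^2)r^2$, the claim follows from $\xi_k\le D$. Assume the opposite.

If $H_k\le\bar H$, then $H_k\le2C_1(\xi_k^2+d^2)$, whether or not $\xi_k\le r$. Hence
$$H_{k+1}\le\rho^2H_k+2C_1d^2\le\bar H.$$
If $H_k>\bar H$, then $\xi_k>r$, so $H_{k+1}\le H_k-\mu r^2/4$. Thus the indices with $H_k>\bar H$ form an initial segment of length $k_0\le C(T+1)$. After it,
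$$H_k\le\rho^{2(k-k_0)}H_{k_0}+Cd^2.$$
If $\xi_0\le r$, then $k_0=0$ and $H_0\le C_1(\xi_0^2+d^2)$. Otherwise $H_{k_0}\le2C_1\xi_0^2$, and $\xi_k\le(D/r)\xi_0$ for $k<k_0$. The claim follows in both cases. ∎

## III. MPC Framework with Exact Preview of Disturbance

### A. The MPC algorithm

Let $L\ge0$ and $\mathbf w=(w_0,\dots,w_{L-1})\in\mathbb W^L$. A *plan* of length $L$ from $x$ is a trajectory satisfying
$$x_0=x,\quad x_{i+1}=f(x_i,u_i,w_i),\quad (x_i,u_i)\in\mathbb X\times\mathbb U\ \ (i<L),\quad x_L\in\mathbb X_f.\tag{3}$$
Its cost is
$$J=\sum_{i=0}^{L-1}l(x_i,u_i)+V_f(x_L),\qquad l(x,u)=|x|_Q^2+|u|_R^2,\quad V_f(x)=|x|_P^2.\tag{4}$$
We write $z_i=(x_i,u_i)$, with $u_L=0$, and $\mathbf w^t=(w_t,\dots,w_{L-1})$.

Let $V_L(x,\mathbf w)$ be the least cost of a plan. For closed $\mathbb X_f$, compactness shows that it is attained whenever a plan exists. Every tail of an optimal plan is optimal.

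At time $k$, the controller selects any optimal plan of length $N$ for $(x(k),\mathbf w(k))$ and applies its first input. This is the algorithm of [3]. The additional stage cost $|w_i|_S^2$ used there does not affect the minimisers.

### B. Terminal conditions

*Assumption 4.* The matrices $Q,R,P$ are positive definite, and $\mathbb X_f\subseteq\mathbb X$ is a closed neighbourhood of the origin. There are a map $\kappa:\mathbb X_f\to\mathbb U$ and a number $\sigma\ge0$ such that, for all $x\in\mathbb X_f$ and $w\in\mathbb W$,
$$f(x,\kappa(x),w)\in\mathbb X_f,\tag{5}$$
$$V_f(f(x,\kappa(x),0))\le V_f(x)-l(x,\kappa(x))-\sigma|x|^2.\tag{6}$$

Assumptions 1, 2 and 4 are in force from now on.

*Remark 1.* In [3], the last term of (6) is a $\mathcal K_\infty$-function, which the design procedure chooses to be quadratic. Here $\sigma=0$ is allowed except in Theorem 2. Although [3] allows $Q\ge0$, its lower bound on the optimal cost uses $Q>0$. This requirement cannot simply be omitted here. For $f=x+u+w$, $Q=0$, $R=P=1$, inactive constraints and $w=0$, the closed loop is $x(k+1)=\frac N{N+1}x(k)$, which has no uniform rate.

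Fix $\mu,\bar\mu>0$ with $\mu I\le Q,R,P\le\bar\mu I$. Fix $a\in(0,1)$ with $(1-a^2)P\le Q$, and put $\theta=(1+a)/2$. By (6),
$$|\kappa(x)|\le C|x|,\qquad |f(x,\kappa(x),0)|_P\le a|x|_P.$$

*Lemma 2.* Suppose that (L) holds. For every $\eta>0$ there is $C_\eta$ such that
$$V_f(f(x,\kappa(x),w))\le V_f(f(x,\kappa(x),0))+\eta|x|^2+C_\eta|w|^2\tag{7}$$
on $\mathbb X_f\times\mathbb W$. Moreover, there is $c_0\ge1$ such that every trajectory $y_{i+1}=f(y_i,\kappa(y_i),w_i)$ with $y_0\in\mathbb X_f$ satisfies
$$|y_t|\le c_0\Big(\theta^t|y_0|+\max_{i<t}|w_i|\Big),\tag{8}$$
$$\bar\mu\sum_{i=0}^t|(y_i,\kappa(y_i))|^2\le c_0\Big(|y_0|^2+\sum_{i<t}|w_i|^2\Big).\tag{9}$$
In particular, (9) bounds the cost of the plan of length $t$ generated by $\kappa$.

*Proof:* Put $e=|f(x,\kappa(x),w)-f(x,\kappa(x),0)|$. We claim that $e\le\eta|x|+C_\eta|w|$ for every $\eta>0$. This is immediate in the Lipschitz case.

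In the differentiable case, the claim holds for $|x|,|w|\le s$ with some $s>0$, since $|\kappa(x)|\le C|x|$. By uniform continuity of $f$, there is $s'\in(0,s]$ such that $e\le\eta s$ whenever $|w|\le s'$. This covers $|x|>s$ with $|w|\le s'$. Boundedness of $f$ covers $|w|>s'$.

Expanding the square and using Young's inequality gives (7), because $\eta$ is arbitrary. Taking $\eta$ small in the claim also gives $|y_{i+1}|_P\le\theta|y_i|_P+C|w_i|$. Iteration gives (8), and Young's convolution inequality gives (9). ∎

For $f$ differentiable at the origin, define $P_0=P$ and, for $j\ge1$,
$$\begin{gathered}
K_j=-(R+B^TP_{j-1}B)^{-1}B^TP_{j-1}A,\qquad F_j=A+BK_j,\\
P_j=Q+K_j^TRK_j+F_j^TP_{j-1}F_j.
\end{gathered}\tag{10}$$

*Lemma 3.* If $f$ is differentiable at the origin, then $Q\le P_j\le P_{j-1}\le P$, $|K_j|\le C$, and
$$|F_jx|_{P_j}\le|F_jx|_{P_{j-1}}\le a|x|_{P_j}.\tag{11}$$

*Proof:* Fix $x\in\mathbb R^n$. Along some sequence $t\downarrow0$, the vectors $\kappa(tx)/t$ converge to a limit $u$. Dividing (6) at $tx$ by $t^2$ gives $l(x,u)+|Ax+Bu|_P^2\le|x|_P^2$. Since
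$$|x|_{P_j}^2=\min_u\big\{l(x,u)+|Ax+Bu|_{P_{j-1}}^2\big\},$$
we obtain $P_1\le P_0$, and then $Q\le P_j\le P_{j-1}$ by induction. This bounds $K_j$. Finally, $F_j^TP_{j-1}F_j\le P_j-Q\le a^2P_j$. ∎

### C. Theoretical analysis

We first show that a plan which stays near the origin can be moved to a nearby initial state at a price independent of its length.

*Lemma 4.* Suppose that (S) or (C) holds. There is $c_1$ such that each $\eta\in(0,1]$ admits $r_\eta>0$ with the following property. If a plan of length $L$ and cost $J$ satisfies $\max_i|z_i|\le r$ and $\|\mathbf w\|_\infty\le r$, where $r\le r_\eta$, then
$$V_L(y,\mathbf w)\le J+c_1\eta r^2\qquad\text{whenever }|y-x_0|\le\eta r.\tag{12}$$
Under (C), moreover, if $s$ is sufficiently small and $|y|,|y'|,\|\mathbf w\|_\infty\le s$, then some plan of length $n$ leads from $y$ to $y'$ at cost at most $Cs^2$.

*Proof:* For (12), it suffices to construct a trajectory $z_i'=(x_i',u_i')$ from $y$ with
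$$\sum_i|z_i'-z_i|\le C\eta r,\tag{13}$$
where $C$ is independent of $\eta$. Such a trajectory stays within $(1+C)r$ of the origin, so it satisfies (3) for small $r$. Its cost exceeds $J$ by at most $\bar\mu C(2+C)\eta r^2$. Write $\Delta_i=x_i'-x_i$.

Under (S), take $u_i'=u_i+K_{L-i}\Delta_i$. While both trajectories lie in a ball on which $g$ has Lipschitz constant $\varepsilon$,
$$|\Delta_{i+1}-F_{L-i}\Delta_i|\le C\varepsilon|\Delta_i|.$$
For a fixed small $\varepsilon$, (11) gives $|\Delta_{i+1}|_{P_{L-i-1}}\le\theta|\Delta_i|_{P_{L-i}}$. For small $r$, induction shows that the trajectories remain in that ball and that $|\Delta_i|\le C\theta^i\eta r$. This proves (13).

Under (C), let $\mathcal C^+$ be a right inverse of $\mathcal C=[A^{n-1}B,\dots,B]$, and put $c=|\mathcal C^+|(|A^n|+2)$. Perturb the first $\min\{L,n\}$ inputs by a stacked vector $v$ with $|v|\le c\eta r$. For small $r$, both trajectories remain within $Cr$ of the origin during these steps. Since $g(\zeta)=o(|\zeta|)$, for $r\le r_\eta$ we have
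$$\Delta_i=A^i\Delta_0+\sum_{j<i}A^{i-1-j}Bv_j+e_i(v),\qquad|e_i(v)|\le\eta r,\tag{14}$$
with $e_i$ continuous. If $L<n$, take $v=0$. If $L\ge n$, then for each $\Delta$ with $|\Delta|\le\eta r$ the map
$$v\mapsto\mathcal C^+\big(\Delta-A^n\Delta_0-e_n(v)\big)$$
sends the ball $|v|\le c\eta r$ into itself. Brouwer's theorem gives a fixed point, at which $\Delta_n=\Delta$. Choose $\Delta=0$ and follow the original plan after step $n$. Then (14) gives (13).

For the last assertion, apply this construction to the plan of length $n$ generated by $\kappa$ from $y$. Take $\eta=1$, $r=Cs$, $\Delta_0=0$ and $\Delta=y'-x_n$. ∎

The next lemma excludes distant global minimisers.

*Lemma 5.* Suppose that (S) or (C) holds. There are $r_0,c_2,c_3>0$ such that the following holds for every $L$. If $|x|,|y|,\|\mathbf w\|_\infty\le s\le r_0$, then every optimal plan from $x$ satisfies
$$\max_i|z_i|\le c_2s,\tag{15}$$
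and
$$|V_L(x,\mathbf w)-V_L(y,\mathbf w)|\le c_3s^2.\tag{16}$$

*Proof:* Choose $b\ge1$ with $\mu b^2\ge2c_0$, and put $b'=c_0(b+1)+b$. Choose $c_2\ge b'$ so large that
$$2\big(c_0(b^2+1)+c_1b'c_2\big)\le\mu c_2^2.$$
Put $\eta=b'/c_2$ and $c_3=c_1b'c_2$. Choose $r_0$ so that $c_2r_0\le r_\eta$ and the closed ball of radius $c_2r_0$ lies in the interior of $\mathbb X_f\times\mathbb U$. It suffices to treat $s>0$.

We prove (15) by induction on $L$, under the weaker hypothesis $|x|\le bs$. The case $L=0$ is clear. For $L\ge1$, let $t$ be the first index in $\{1,\dots,L\}$ with $|x_t|\le bs$.

If there is no such index, the optimal cost satisfies $2c_0Ls^2\le J\le c_0(b^2+L)s^2$ by (9). Hence $J\le2c_0b^2s^2\le\mu c_2^2s^2$, which gives (15).

Otherwise, the induction hypothesis bounds the tail from $t$ by $r=c_2s$. Apply $\kappa$ from $x$ for $t$ steps. This costs at most $c_0(b^2+t)s^2$ and reaches a state $y_t$ with $|y_t-x_t|\le b's=\eta r$. Continue from $y_t$ using (12). By optimality, $S=\sum_{i<t}l(x_i,u_i)$ satisfies
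$$S\le c_0(b^2+t)s^2+c_3s^2.$$
The definition of $t$ gives $S\ge2c_0(t-1)s^2$. Therefore
$$S\le2\big(c_0(b^2+1)+c_3\big)s^2\le\mu c_2^2s^2.$$
This bounds $z_i$ for $i<t$ and completes the induction.

Finally, $|x-y|\le2s\le\eta c_2s$. Apply (12) to an optimal plan from $x$, and then to one from $y$, to obtain (16). ∎

Recursive feasibility follows from the shift argument of [1], [3]. Delete the first step of the optimal plan at time $k$ and append $\kappa(x_N)$. By (5), the result is a plan at time $k+1$. Write $V(k)=V_N(x(k),\mathbf w(k))$. Under (L), inequalities (6) and (7) then give
$$V(k+1)\le V(k)-\mu|x(k)|^2+(\eta-\sigma)|x_N|^2+C_\eta|w(k+N)|^2.\tag{17}$$

Let $T$ be the least length of a plan from $x(0)$ under the disturbances $w(0),w(1),\dots$. Thus $T$ is the minimum time needed to reach $\mathbb X_f$. By (5), the initial problem is feasible exactly when $T\le N$.

Define the relative cost
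$$h(k)=V_N(x(k),\mathbf w(k))-V_N(0,\mathbf w(k)).$$
For disturbances of amplitude $\delta$, each term may be of order $N\delta^2$. The next lemma shows that this contribution cancels.

*Lemma 6.* Suppose that Assumption 3 holds, that $T\le N$, and that (S) or (C) holds. If the previews involved are bounded by $\delta\le\delta_1:=r_0/c_2$, then

(a) $h(k)\ge\frac\mu2|x(k)|^2-C\delta^2$;

(b) $h(k)\le C(|x(k)|^2+\delta^2)$ whenever $|x(k)|\le r_0$;

(c) $h(0)\le C(T+1)$;

(d) $h(k+1)\le h(k)-\frac\mu2|x(k)|^2+C\delta^2$.

*Proof:* We use the constants of Lemma 5. Note that $2c_0\delta\le b'\delta\le c_2\delta\le r_0$. Write $\mathbf w$ for the current preview and $x_i$ for the states of the selected optimal plan.

(a) Let $t$ be the first index in $\{0,\dots,N\}$ with $|x_t|\le b\delta$. If there is none, then $V_N(0,\mathbf w)\le c_0N\delta^2\le V(k)/2$, which suffices. Otherwise, apply $\kappa$ from the origin for $t$ steps and use (16) with $s=b'\delta$:
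$$V_N(0,\mathbf w)\le c_0t\delta^2+V_{N-t}(x_t,\mathbf w^t)+C\delta^2.$$
Each stage before $t$ costs at least $2c_0\delta^2$. Hence
$$h(k)\ge\tfrac12\sum_{i<t}l(x_i,u_i)-C\delta^2.$$
This gives (a) if $t\ge1$. If $t=0$, use also $|x(k)|\le b\delta$.

(b) Apply (16) with $s=\max\{|x(k)|,\delta\}$.

(c) Fix an integer $t_0\ge0$ with $c_0\theta^{t_0}D\le r_0/2$, and put $t=\min\{N,T+t_0\}$. Reach $\mathbb X_f$ in $T$ steps, and then apply $\kappa$ until step $t$. This plan costs at most $\bar\mu D^2(t+1)$, which proves (c) if $t=N$.

If $t<N$, its final state $y$ has $|y|\le r_0$ by (8). Let $y'$ be the state at step $t$ of an optimal plan from the origin. Then $|y'|\le r_0$ by (15), and (16) gives
$$V_{N-t}(y,\mathbf w^t)\le V_{N-t}(y',\mathbf w^t)+c_3r_0^2\le V_N(0,\mathbf w)+c_3r_0^2.$$
Adding the cost of the first $t$ steps proves (c).

(d) We have $|x_N|\le C(|x(k)|+\delta)$. This follows from (15) if $|x(k)|\le r_0$, and from $|x_N|\le D$ otherwise. A small fixed $\eta$ in (17) therefore gives
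$$V(k+1)\le V(k)-\tfrac\mu2|x(k)|^2+C\delta^2.$$
It remains to compare the costs from the origin:
$$\begin{aligned}
V_N(0,\mathbf w)&\le V_{N-1}(f(0,0,w_0),\mathbf w^1)\\
&\le V_{N-1}(0,\mathbf w^1)+C\delta^2\\
&\le V_N(0,\mathbf w(k+1))+C\delta^2.
\end{aligned}$$
The first inequality uses the input zero. The second uses (8) and (16). For the third, stop an optimal plan for $(0,\mathbf w(k+1))$ after $N-1$ steps. By (15), it then lies in $\mathbb X_f$ and has terminal cost at most $C\delta^2$. ∎

*Theorem 1.* Suppose that Assumptions 1–4 hold, together with (S) or (C). There are $C>0$ and $\rho\in(0,1)$, independent of $N$, with the following property. For every $N\ge1$, every disturbance sequence in $\mathbb W$ and every initially feasible $x(0)$, the algorithm is recursively feasible and
$$|x(k)|\le C\rho^{(k-CT)_+}|x(0)|+C\max_{0\le j<k+N}|w(j)|\qquad(k\ge0).\tag{18}$$
If only (L) holds in place of (S) or (C), the same statement holds with the last term multiplied by $\sqrt N$.

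*Proof:* Feasibility was shown above. Fix $k$ and let $\delta$ be the maximum in (18). If $\delta>\delta_1$, then $|x(k)|\le(D/\delta_1)\delta$. Otherwise, Lemma 6 shows that $\xi_j=|x(j)|$ and $H_j=h(j)+C\delta^2$, for $j\le k$, satisfy (2) with $d=\delta$ and $r=r_0$. Lemma 1 gives (18).

Under (L), take instead $H_j=V(j)$ and $d=\sqrt N\delta$, and let $r$ be the radius of a closed ball about the origin inside $\mathbb X_f$. We may assume $d\le1$. Clearly $H_j\ge\mu|x(j)|^2$. By (9), $H_0\le C(T+1)$, and $H_j\le c_0(|x(j)|^2+d^2)$ when $|x(j)|\le r$.

The terminal state at time $j$ satisfies $|x_N|^2\le\min\{H_j/\mu,D^2\}\le C(|x(j)|^2+d^2)$. Hence (17), with a small fixed $\eta$, gives the last inequality of (2). Lemma 1 applies again. ∎

*Remark 2.* For $x(0)\in\mathbb X_f$ there is no delay in (18). In general, the state cannot enter $\mathbb X_f$ before time $T$, so a delay of order $T$ is unavoidable.

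Because $\mathbb X$ is bounded, (18) says little once a large disturbance has appeared. The next theorem remains informative in that situation.

*Theorem 2.* Suppose that Assumptions 1–4 hold with $\sigma>0$, and that (C) holds. There is $C$, independent of $N$, such that every initially feasible closed-loop trajectory satisfies, for every $\lambda>0$,
$$\sum_{k:\,|x(k)|>C\lambda}|x(k)|^2\le C\Big((T+1)|x(0)|^2\,\mathbf 1_{\{|x(0)|>\lambda\}}+\sum_{k:\,|w(k)|>\lambda}|w(k)|^2\Big).\tag{19}$$
Consequently, with one constant for all $p\in[2,\infty]$,
$$\|x\|_p\le C\big((T+1)^{1/p}|x(0)|+\|w\|_p\big).\tag{20}$$

*Proof:* We may assume $\lambda\le\lambda_0$ for a small constant $\lambda_0$. For larger $\lambda$, the left side of (19) vanishes once $C\ge D/\lambda_0$.

Put $v_j=\max\{|x(0)|,|w(j)|\}$ for $0\le j\le T$, put $v_j=|w(j)|$ for $j>T$, and put $v_j=0$ for $j<0$. The number $\mathcal E=\sum_{j:\,v_j>\lambda}v_j^2$ is at most the bracket in (19). We may assume that it is finite.

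*In the first step, we isolate the times near large disturbances.* Call a finite interval $I\subset\mathbb Z$ *heavy* if
$$\sum_{j\in I}(v_j^2+v_{j+N}^2)>3\lambda^2\,\#I,$$
and let $\Omega$ be the union of the heavy intervals. In such a sum, the squares exceeding $\lambda^2$ contribute more than $\lambda^2\#I$. A finite subset of $\Omega$ has a minimal cover by heavy intervals, and no point lies in three members of a minimal cover. Therefore
$$\lambda^2\,\#\Omega\le4\mathcal E.\tag{21}$$

*In the second step, we bound the state energy on an interval.* Let $0\le s<t$ with $t\notin\Omega$. If $s=0$, put $e=0$. If $s>0$, suppose that $x(s)\in\mathbb X_f$ and put $e=|x(s)|^2$. We claim that
$$\sum_{k=s}^{t-1}|x(k)|^2\le C_*Y,\qquad Y:=e+\lambda^2(t-s),\tag{22}$$
for a constant $C_*$. No interval containing $t$ is heavy, and $Y\ge\lambda^2$. Thus
$$\begin{aligned}
\sum_{i=s}^{j}v_i^2&\le C\big(Y+\lambda^2(j-t)\big)&&(j\ge t),\\
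\sum_{i=j}^{t+N}v_i^2&\le C\big(Y+\lambda^2(s+N-j)\big)&&(j\le s+N).
\end{aligned}\tag{23}$$
Summing (17) with $\eta=\sigma$ gives
$$\mu\sum_{k=s}^{t-1}|x(k)|^2\le V(s)-V(t)+CY.$$
It therefore suffices to prove $V(s)\le V(t)+CY$.

Define a fallback trajectory $(y_j,\tilde u_j)$, $j\ge s$, by applying $\kappa$ from $x(s)$. If $s=0$, first reach $\mathbb X_f$ in $T$ steps. When $T\ge1$ we have $x(0)\notin\mathbb X_f$, so $D\le C|x(0)|\le Cv_j$ for $0\le j\le T$. In all cases, (9) and (23) give
$$\sum_{i=s}^{j}|(y_i,\tilde u_i)|^2\le C\big(Y+\lambda^2(j-t)\big)\qquad(j\ge t).\tag{24}$$
If $s+N<t+n$, this already gives $V(s)\le CY$. Assume that $s+N\ge t+n$.

Let $\xi_j$, $t\le j\le t+N$, be the states of the optimal plan at time $t$, indexed by absolute time. Let $\beta\ge1$ be a constant to be chosen. Let $j_1$ be the first $j\in\{t+n,\dots,s+N\}$ with
$$|\xi_j|^2+|y_{j-n}|^2+\sum_{i=j-n}^{j-1}|w(i)|^2\le\beta^2\lambda^2,$$
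and put $j_1=s+N+1$ if there is none. Sum the reverse inequalities over $t+n\le j<j_1$. By (23) and (24),
$$\beta^2\lambda^2(j_1-t-n)\le\sum_{j=t}^{j_1-1}|\xi_j|^2+C\big(Y+\lambda^2(j_1-t)\big),$$
where $C$ is independent of $\beta$. For large $\beta$, it follows that
$$\lambda^2(j_1-t)\le(2n+1)Y+2\beta^{-2}\sum_{j=t}^{j_1-1}|\xi_j|^2.$$
Increase $\beta$ if necessary. By (24), the cost of the fallback up to any time $j\le j_1$, including a terminal cost, is then at most
$$CY+\mu\sum_{j=t}^{j_1-1}|\xi_j|^2.\tag{25}$$
If $j_1=s+N+1$, this proves $V(s)\le V(t)+CY$.

Otherwise, let $j_2$ be the last $j\in\{j_1,\dots,s+N\}$ with $|\xi_j|\le\beta\lambda$. Construct a plan at time $s$ from four pieces:

1. Follow the fallback until time $j_1-n$.
2. Steer to $\xi_{j_1}$ in $n$ steps by Lemma 4, at cost at most $C\beta^2\lambda^2$.
3. Follow the optimal plan of time $t$ until time $j_2$.
4. Apply $\kappa$ until time $s+N$.

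This is admissible if $\beta\lambda_0$ is small. By (9) and (23), the last piece costs at most
$$C\big(\beta^2\lambda^2+Y+\lambda^2(s+N-j_2)\big)\le C\beta^2Y+\mu\sum_{j=j_2+1}^{s+N}|\xi_j|^2\tag{26}$$
for large $\beta$, since $|\xi_j|>\beta\lambda$ in this sum. Fix $\beta$, and then $\lambda_0$. The sums in (25) and (26) and the cost of the third piece are bounded by disjoint groups of stage costs in $V(t)$. Hence $V(s)\le V(t)+CY$, and (22) follows.

*In the third step, we divide time into blocks.* Put $M^2=2C_*$, and decrease $\lambda_0$ so that the closed ball of radius $M\lambda_0$ lies in $\mathbb X_f$. Call $k\ge1$ *regular* if $k\notin\Omega$ and $|x(k)|\le M\lambda$. Since $\Omega$ is finite, (22) with $s=0$ and $t\to\infty$ shows that there are infinitely many regular times.

Cut the time axis at zero and at the regular times. For a resulting block $[s,t)$, put $S=\sum_{k=s}^{t-1}|x(k)|^2$ and $\nu=\#(\Omega\cap[s,t))$. Every $k$ with $s<k<t$ lies in $\Omega$ or has $|x(k)|>M\lambda$. Thus
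$$\lambda^2(t-s)\le\lambda^2(1+\nu)+S/M^2.$$
Since $e\le M^2\lambda^2$, inequality (22) gives $S\le C'\lambda^2(1+\nu)$ with $C'=2C_*(M^2+1)$.

On a block with $\nu=0$, all states satisfy $|x(k)|\le\sqrt{C'}\lambda$. By (21), the remaining blocks have total energy at most $2C'\lambda^2\#\Omega\le8C'\mathcal E$. This proves (19), where we may take $C\ge1$.

For $2<p<\infty$, multiply (19) by $(p-2)\lambda^{p-3}$ and integrate over $\lambda>0$. This gives
$$\|x\|_p^p\le C^{p-1}\big((T+1)|x(0)|^p+\|w\|_p^p\big).$$
For $p=2$, let $\lambda\downarrow0$. For $p=\infty$, let $\lambda\downarrow\max\{|x(0)|,\|w\|_\infty\}$. ∎

## IV. Implementation Issues

### A. Running the algorithm with an inexact preview

We now drop Assumption 3. The controller measures $x(k)$ and uses an arbitrary forecast $\hat{\mathbf w}(k)\in\mathbb W^N$ in place of $\mathbf w(k)$. Successive forecasts need not agree. Constrained nonlinear MPC can lack robustness to arbitrarily small errors [15], and the result below is local.

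Index the matrices (10) by the stage of a plan:
$$\Pi_i=P_{N-i},\quad G_i=K_{N-i},\quad\Phi_i=F_{N-i},\quad R_i=R+B^T\Pi_{i+1}B.$$
For $0\le i\le j<N$, put
$$\Gamma_{ij}=-R_i^{-1}B^T\Phi_{i+1}^T\cdots\Phi_j^T\Pi_{j+1},$$
where an empty product is the identity. By (11), $|\Phi_{j-1}\cdots\Phi_i|\le Ca^{j-i}$ and $|\Gamma_{ij}|\le Ca^{j-i}$. The usual linear-quadratic preview law (compare [5]) is
$$\kappa_N^{\rm lin}(x,\mathbf w)=G_0x+\sum_{j=0}^{N-1}\Gamma_{0j}B_ww_j.\tag{27}$$
Put $\rho_1=(1+\theta)/2$ and $|\mathbf w|_*=\max_j\rho_1^j|w_j|$.

*Lemma 7.* Suppose that (S) holds. For every $\varepsilon>0$ there is $r>0$, independent of $N$, such that every optimal plan with $|x_0|,\|\mathbf w\|_\infty\le r$ satisfies
$$|u_0-\kappa_N^{\rm lin}(x_0,\mathbf w)|\le\varepsilon(|x_0|+|\mathbf w|_*).$$

*Proof:* Let $\eta>0$ be small. The constants $C$ below are independent of $\eta$. By (15), for small $r$ the plan lies in the interior of $\mathbb X_f\times\mathbb U$. Together with its disturbances, it also lies in an open ball on which $g$ has Lipschitz constant $\eta$.

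Fix $i<N$ and a unit vector $v$. Replace $u_i$ by $u_i+tv$. For $j>i$, replace $u_j$ by $u_j+G_j\Delta_j$, where $\Delta_j$ is the resulting change of state. For small $t>0$ this is a plan. As in Lemma 4, $|\Delta_j|\le Ct\theta^{j-i}$. Variation of constants and $a<\theta$ then give
$$|\Delta_j-t\Phi_{j-1}\cdots\Phi_{i+1}Bv|\le C\eta t\theta^{j-i}\qquad(j>i).$$
Define $\chi_N=Px_N$ and $\chi_j=Qx_j+G_j^TRu_j+\Phi_j^T\chi_{j+1}$. The change of cost is nonnegative and is at most
$$2t\,v^T(Ru_i+B^T\chi_{i+1})+C\eta t\sum_{j>i}\theta^{j-i}|z_j|+Ct^2.$$
Divide by $t$ and let $t\downarrow0$. Since $v$ is arbitrary,
$$|Ru_i+B^T\chi_{i+1}|\le C\eta\sum_{j>i}\theta^{j-i}|z_j|.\tag{28}$$

Put $d_j=x_{j+1}-Ax_j-Bu_j$, so that $|d_j-B_ww_j|\le\eta(|z_j|+|w_j|)$. Put $\psi_j=\chi_j-\Pi_jx_j$. The identities
$$RG_j+B^T\Pi_{j+1}\Phi_j=0,\qquad\Pi_j=Q+\Phi_j^T\Pi_{j+1}A$$
give $\psi_N=0$ and $\psi_j=\Phi_j^T(\Pi_{j+1}d_j+\psi_{j+1})$. Hence
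$$Ru_i+B^T\chi_{i+1}=R_i\Big(u_i-G_ix_i-\sum_{j\ge i}\Gamma_{ij}d_j\Big).$$
With $Z=\max_j\rho_1^j|z_j|$, inequality (28) and $\theta<\rho_1$ now yield
$$\Big|u_i-G_ix_i-\sum_{j\ge i}\Gamma_{ij}B_ww_j\Big|\le C\eta\rho_1^{-i}(Z+|\mathbf w|_*).\tag{29}$$
Consequently,
$$|u_i-G_ix_i|+|x_{i+1}-\Phi_ix_i|\le C\rho_1^{-i}(|\mathbf w|_*+\eta Z).$$
Variation of constants gives $Z\le C(|x_0|+|\mathbf w|_*+\eta Z)$. For small $\eta$, this implies $Z\le C(|x_0|+|\mathbf w|_*)$. Substitute this into (29) with $i=0$, and choose $\eta$ with $C\eta\le\varepsilon$. ∎

Define the linearised closed loop and an envelope by
$$\begin{aligned}
x^{\rm lin}(k+1)&=Ax^{\rm lin}(k)+B\kappa_N^{\rm lin}(x^{\rm lin}(k),\hat{\mathbf w}(k))+B_ww(k),& x^{\rm lin}(0)&=x(0),\\
\omega(k+1)&=\rho_1\omega(k)+|w(k)|+|\hat{\mathbf w}(k)|_*,&\omega(0)&=|x(0)|.
\end{aligned}$$

*Theorem 3.* Suppose that Assumptions 1, 2 and 4 and condition (S) hold. For every $\varepsilon>0$ there is $r>0$, independent of $N$, with the following property. If $|x(0)|\le r$ and $|w(k)|,\|\hat{\mathbf w}(k)\|_\infty\le r$ for all $k$, then the algorithm is recursively feasible, the constraints hold, and
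$$|x(k)|\le C\omega(k),\qquad|x(k)-x^{\rm lin}(k)|\le\varepsilon\,\omega(k).\tag{30}$$

*Proof:* Let $\eta>0$ be small. By Lemma 7 and differentiability, there is $r'\in(0,r_0]$ such that, while the state, disturbance and forecast are bounded by $r'$,
$$x(k+1)=F_Nx(k)+B\kappa_N^{\rm lin}(0,\hat{\mathbf w}(k))+B_ww(k)+e(k),$$
where $|e(k)|\le\eta(|x(k)|+|w(k)|+|\hat{\mathbf w}(k)|_*)$. By (11),
$$|x(k+1)|_{P_N}\le\theta|x(k)|_{P_N}+C(|w(k)|+|\hat{\mathbf w}(k)|_*).$$
Thus $|x(k+1)|\le C\omega(k+1)\le C'r$ for a constant $C'\ge1$. With $r=r'/C'$, induction keeps the state in the ball of radius $r'$. This ball lies in $\mathbb X_f$, where the problem is feasible for every forecast.

Furthermore, $|e(j)|\le C\eta\,\omega(j+1)$, and $\omega(j+1)\le\rho_1^{-(k-1-j)}\omega(k)$ for $j<k$. Hence
$$|x(k)-x^{\rm lin}(k)|\le C\sum_{j<k}a^{k-1-j}|e(j)|\le C\eta\,\omega(k).$$
Choose $\eta$ with $C\eta\le\varepsilon$. ∎

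### B. The calculation of the small-signal gain

Consider exact preview and $x(0)=0$. Let $\gamma_{N,p}(r)$ be the supremum of $\|x\|_p/\|w\|_p$ over all nonzero admissible $w\in\ell_p$ with $\|w\|_\infty\le r$, and over all choices of minimisers. Let $\gamma^{\rm lin}_{N,p}$ be the induced $\ell_p$ norm of the linear map $w\mapsto x^{\rm lin}$. It is determined by (10) and (27).

*Corollary 1.* Under Assumptions 1–4 and (S), the numbers $\gamma^{\rm lin}_{N,p}$ are bounded uniformly in $N\ge1$ and $p\in[1,\infty]$, and
$$\lim_{r\downarrow0}\ \sup_{N\ge1}\ \sup_{1\le p\le\infty}\big|\gamma_{N,p}(r)-\gamma^{\rm lin}_{N,p}\big|=0.$$

*Proof:* Since $|\mathbf w(k)|_*\le\sum_{j\ge0}\rho_1^j|w(k+j)|$, Young's convolution inequality gives $\|\omega\|_p\le C\|w\|_p$ for all $p$. For small $r$, (30) gives $\|x\|_p\le C\|w\|_p$ and $\|x-x^{\rm lin}\|_p\le C\varepsilon\|w\|_p$. By scaling, the restriction $\|w\|_\infty\le r$ does not change the gain of a linear map. Both assertions follow. ∎

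## V. Illustrative Example

This section shows that the regularity in Theorem 1 cannot be dropped. Fix $\alpha\in[0,1]$. For $x=(x^{(1)},x^{(2)},x^{(3)})$, let
$$f(x,u,w)=\begin{bmatrix}u\\ \varphi\\ w-\varphi\end{bmatrix},\qquad
\varphi=\min\Big\{|x^{(2)}|+\big(|x^{(1)}|-\tfrac12\big)_+,\ \tfrac12|w|^{1+\alpha}\Big\}.\tag{31}$$
Take $\mathbb X=\mathbb X_f=[-1,1]^3$, $\mathbb U=[-1,1]$, $\mathbb W=[-\frac12,\frac12]$, $Q=I$, $R=1$ and $P=2I$.

The map $f$ is Lipschitz, takes its values in $\mathbb X$, and satisfies $f(x,0,0)=0$. Thus Assumption 4 holds with $\kappa=0$ and $\sigma=1$. With exact preview, all the assumptions of [3] hold as well. For $\alpha>0$, the plant is differentiable at the origin with $A=0$. Its linearisation is stable but not controllable.

One large excursion of $x^{(1)}$ activates $x^{(2)}$, which then lowers the cost slightly for as long as a positive disturbance lasts.

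*Theorem 4.* For the plant (31) with exact preview, let $N\ge40$ and $\delta=(5/N)^{1/(2+\alpha)}$. There is an admissible periodic disturbance with $\|w\|_\infty=\delta$ such that every closed-loop trajectory satisfies
$$\limsup_{k\to\infty}|x(k)|\ge\frac12=\frac12\Big(\frac N5\Big)^{1/(2+\alpha)}\|w\|_\infty.\tag{32}$$

*Proof:* Since $N\ge40$, we have $\delta\le\frac12$. Put $\bar y=\delta^{1+\alpha}/2$ and $c(y)=y^2+(\delta-y)^2$. The function $c$ is strictly decreasing on $[0,\bar y]$, and
$$c(0)-c(\bar y)=2\bar y(\delta-\bar y)\ge\bar y\delta=\frac5{2N}.$$

Consider the initial state $(\xi,0,0)$ with $|\xi|\le\frac12$, and the constant preview $\delta$. The second coordinates $y_i$ of a plan satisfy $y_1=0$ and
$$y_{i+1}=\min\big\{y_i+(|u_{i-1}|-\tfrac12)_+,\ \bar y\big\}\qquad(1\le i<N).$$
They are nondecreasing, and the cost is
$$J=\xi^2+2\sum_{i=0}^{N-1}u_i^2+u_{N-1}^2+\sum_{i=1}^Nc(y_i)+c(y_N).$$
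If $y_N=0$, then $J\ge\xi^2+(N+1)c(0)$. The input sequence $(1,0,\dots,0)$ has the smaller cost
$$\xi^2+2+c(0)+Nc(\bar y)\le\xi^2+(N+1)c(0)-\tfrac12.$$
Hence every optimal plan has $y_N>0$.

Suppose that an optimal plan has $|u_0|\le\frac12$. The inputs $(u_1,\dots,u_{N-1},0)$ then give $y_i'=y_{i+1}$ for $1\le i<N$, and $y_N'\ge y_N$. Thus $y_i'\ge y_i$ for all $i$. At least one inequality is strict, because $y_1=0<y_N$. The input terms of $J$ do not increase, so the cost strictly decreases. This contradiction shows that every optimal plan has $|u_0|>\frac12$.

Now let $w(k)=0$ when $N+1$ divides $k$, and $w(k)=\delta$ otherwise. At each time $k\equiv1\pmod{N+1}$, the state has the form $(\xi,0,0)$ and the preview is constantly $\delta$. Either $|\xi|>\frac12$, or the argument above gives $|x(k+1)|\ge|u(k)|>\frac12$. This proves (32). ∎

Since $\delta\to0$ as $N\to\infty$, no class-$\mathcal K$ function is an ISS gain of (31) for all horizons. The case $\alpha=0$ shows that the factor $\sqrt N$ in Theorem 1 has the optimal order for Lipschitz plants. Letting $\alpha\downarrow0$ shows that the exponent $1/2$ cannot be lowered even for plants that are also differentiable at the origin. In particular, neither strictness in (S) nor controllability in (C) can be omitted.

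## VI. Conclusions

Under Assumptions 1–4, the ISS gain of MPC with preview is bounded independently of the horizon when the plant satisfies (S) or (C). For Lipschitz plants, its worst-case order is $\sqrt N$. Condition (C) and a quadratic terminal margin also give uniform $\ell_p$ gains, $2\le p\le\infty$, for all admissible disturbances. Condition (S) gives a uniform local tolerance to inexact preview and the exact small-signal gains. All results concern global minimisers, and the constants in Theorems 1 and 2 have not been optimised. Large preview errors and local optimisation methods remain to be studied.
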